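# Smooth Convex Finite Sums Need log log n Passes, Even with Arbitrary Proximal Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods minimize an average of $n$ convex $L$-smooth functions to accuracy $\epsilon$ with $O(n\log\log n+\sqrt{nLR^2/\epsilon})$ component gradients, where $R$ bounds the distance to a solution. The best known lower bound has $n$ in place of $n\log\log n$. We prove that the double logarithm is necessary, and we determine the dimension-free oracle complexity up to universal constants, with or without strong convexity. The lower bound holds for all randomized algorithms, even if one query may minimize a component plus any strongly convex function. We also determine the complexity of finding a small gradient, and attain it by a variance-reduced method with rapidly growing proximal terms.

## 1 Introduction

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex functions with $L$-Lipschitz gradients. We study the problem

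$$\min_{x\in\mathbb R^d}\ F(x)=\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2, \tag{1}$$

where $\mu\ge0$ is known and some minimizer has norm at most $R$. A component $f_i$ may be the loss on one example, or on the data held by one client. The question is how many accesses to individual components are needed to reach expected error $\epsilon$.

Variance reduction [7, 11] led to a sequence of improving answers. For $\mu=0$, Katyusha [2] gives the bound $O(n\log(LR^2/\epsilon)+\sqrt{nLR^2/\epsilon})$. Varag [12] replaces the first term by $n\log n$. Song, Jiang and Ma [16] reduce it to $n\log\log n$ with their method VRADA. For relative accuracy of order $n^{-1/2}$, $O(n)$ gradients suffice [15, 16]. For $\mu\gg L/n$, Hannah et al. [10] showed that each pass over the data can reduce the error by a power of $n\mu/L$.

Lower bounds were first proved for deterministic, linear-span or oblivious methods [1, 4, 14]; see also [9]. Woodworth and Srebro [17] treated all randomized algorithms with gradient and proximal oracles, and obtained $\Omega(n+\sqrt{nLR^2/\epsilon})$ for $\mu=0$. At accuracy $LR^2/n$, the number of passes was therefore known only to lie between a constant and $\log\log n$. To our knowledge this gap has remained open. Logarithmic gaps also remain for making $\|\nabla F\|$ small [18]. Optimal bounds were recently obtained for finite-sum monotone inclusions [19], a larger class with a different rate.

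We close both gaps. The answer is expressed through

$$\ell(n,\lambda)=\log_2\frac{\log(1+n)}{\log(1+n\lambda)},\qquad \Phi(n,\lambda)=n+n\,\ell(n,\lambda)+\sqrt{n/\lambda},\qquad 0<\lambda\le1. \tag{2}$$

Our contributions are the following.

- For $\mu=0$, the complexity of (1) is $\Theta(\Phi(n,\epsilon/(LR^2)))$. In particular, accuracy $LR^2/n$ takes $\Theta(\log\log n)$ passes. The new part is the lower bound, which shows that the rate of [16] is optimal.
- We determine the complexity for every $0\le\mu\le L$. The double logarithm persists under strong convexity.
- The lower bounds allow adaptive sampling, unlimited memory, unbounded query points and exact subproblem solves with arbitrary strongly convex proximal terms.
- For $\mu=0$, the complexity of achieving $\mathbb E\|\nabla F\|\le\epsilon$ is $\Theta(\Phi(n,\epsilon/(LR)))$. The algorithm stores $O(1)$ vectors.

Section 2 describes the oracle and the basic variance-reduced epoch. Section 3 presents the hard instances and the method for small gradients. Section 4 states the results, and Section 5 concludes. Full proofs are in the supplementary materials.

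**Notations.**

- $\|\cdot\|$ is the Euclidean norm, $P_C$ is the projection onto a closed convex set $C$, and $\log_+t=\max\{0,\log t\}$, with $\log_+0=0$.
- $f=\frac1n\sum_if_i$ and $F^*=\min F$. For a vector $a$ and a set $J$ of coordinates, $a_J$ is the restriction of $a$ to $J$.
- The constants in $O$, $\Omega$ and $\Theta$ are universal.

## 2 Background

A *query* consists of an index $i$ and a proper, closed, strongly convex function $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The oracle returns

$$y=\arg\min_x\{f_i(x)+r(x)\},\qquad f_i(y),\qquad \nabla f_i(y). \tag{3}$$

If $r$ is the indicator of a point, this is a gradient query. If $r=\frac\beta2\|\cdot-z\|^2$, it is the proximal query of [6, 17]. General $r$ also covers the componentwise subproblems of ADMM and Peaceman–Rachford splitting with any positive definite proximal matrix. An algorithm chooses its queries and its output $\hat x$ measurably from a random seed and the previous answers. It knows $n,L,\mu,R,\epsilon$ and $d$.

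Replacing $F(x)$ by $F(Rx)/(LR^2)$ makes $L=R=1$. From here on we use this normalization, except in the assumptions and theorem statements of Section 4.

Our upper bounds use only gradient queries. Their building block is Algorithm 1, a mirror-descent form of the VRADA epoch [16]. It applies to $H=f+\psi$, where $\psi$ is a known quadratic with Hessian $\nu I$, $\nu\ge0$. It costs at most $5n$ queries.

> **Algorithm 1: one epoch, from the state $(\tilde x,z_0,A)$**
>
> 1. Set $\alpha=\sqrt{nA(1+\nu A)}$, $A^+=A+\alpha$ and $B_t=1+\nu A+\nu\alpha t/(2n)$. Compute $\nabla f(\tilde x)$.
> 2. For $t=1,\dots,2n$, draw $i$ uniformly and set
>    - $y_t=(A\tilde x+\alpha z_{t-1})/A^+$;
>    - $\xi_t=\nabla f_i(y_t)-\nabla f_i(\tilde x)+\nabla f(\tilde x)$;
>    - $z_t=\arg\min_z\{\frac{\alpha}{2n}(\langle\xi_t,z\rangle+\psi(z))+\frac{B_{t-1}}2\|z-z_{t-1}\|^2\}$.
> 3. Return $(\tilde x^+,z_{2n},A^+)$, where $\tilde x^+=(A\tilde x+\frac\alpha{2n}\sum_{t=1}^{2n}z_t)/A^+$.

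Informally, an epoch that starts with error $e$ has gradient variance of order $e$, and it ends with error of order $\sqrt{e/n}$. The recursion $e\mapsto\sqrt{e/n}$ needs about $\log\log n$ steps to pass from $1$ to $O(1/n)$. We will build an instance that imposes this recursion on every algorithm.

## 3 Gated Finite Sums and Growing Proximal Terms

### 3.1 Gate systems

Fix $n$ and $\mu$. A *gate system* consists of:

- a finite coordinate set $I$, partitioned into blocks $I_k$ with radii $\rho_k>0$, where $\sum_k\rho_k^2\le1$;
- a target $w\in\mathbb R^I$;
- for each component $i$, a vector $b_i\in\mathbb R^I$ and a finite set $\mathcal G_i\subset\mathbb R^I$ of *gates*.

Write

$$g_i=\sum_{a\in\mathcal G_i}a,\qquad p_i=w-g_i,\qquad \theta_i(a)=\langle a,p_i\rangle\quad(a\in\mathcal G_i).$$

We require three conditions.

**(G1)** The $k$th blocks of $w$ and of every $p_i$ have norm at most $\rho_k$.

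**(G2)** All thresholds $\theta_i(a)$ are positive.

**(G3)** $\frac1n\sum_i(g_i-b_i)+\mu w=0$.

To obtain an instance of (1), write $\mathbb R^d$ as an orthogonal sum of fixed subspaces $E_k$ of a large dimension $d_0$, one per block. Let $U:\mathbb R^I\to\mathbb R^d$ send the coordinate vectors of block $k$ to a uniformly random orthonormal frame in $E_k$, independently over $k$. Define

$$\mathcal B=\{x:\|P_{E_k}x\|\le\rho_k\ \text{for all }k\},\qquad C_i=\{x\in\mathcal B:\langle Ua,x\rangle\le\theta_i(a)\ \text{for all }a\in\mathcal G_i\},$$

$$f_i(x)=\tfrac12\operatorname{dist}(x,C_i)^2-\langle Ub_i,x\rangle. \tag{4}$$

We track the set $J\subset I$ of columns of $U$ that the algorithm may have learned. A gate $a\in\mathcal G_i$ is *shut at $J$* if

$$\sum_k\rho_k\|a_{J\cap I_k}\|\le\theta_i(a)/2. \tag{5}$$

A set $J$ is *$i$-closed* if it contains the support of $b_i$ and every gate in $\mathcal G_i$ is supported in $J$ or shut at $J$. The set $I$ is $i$-closed, and so is any intersection of $i$-closed sets. Hence each $J$ has a smallest $i$-closed superset $\mathrm{cl}_i(J)$.

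A sequence of queried indices $i_1,\dots,i_T$ generates $J_0=\emptyset$ and $J_t=\mathrm{cl}_{i_t}(J_{t-1})$. The error that remains will be bounded below by

$$\mathcal E(J)=\frac\mu8\|w_{I\setminus J}\|^2+\frac1{4n}\sum_{i=1}^n\ \sum_{\substack{a\in\mathcal G_i\\ a\text{ shut at }\mathrm{cl}_i(J)}}\theta_i(a). \tag{6}$$

We say that the system *forces error $\gamma$ against $T$ queries* if $\mathcal E(J_T)\ge\gamma$ for every index sequence of length $T$.

Hiding random directions behind flat regions is the technique of [17]. Smoothing a hard instance by infimal convolution appears in [8], and [5] handles unbounded queries by a projection. The new ingredients are the collective gates below and the use of a separate ball for each block.

### 3.2 The cascade

Take $K$ blocks of $n$ coordinates each, with basis vectors $e_{k,i}$, and let $v_k=n^{-1/2}\sum_ie_{k,i}$. Given $h_K>0$, set

$$h_k=100\,n\,h_{k+1}^2\quad(k<K),\qquad D_k=2^{k-K-2},\qquad \sigma_k=\sqrt n\,(h_k+\mu)D_k.$$

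The *cascade* has $\mathcal G_i=\{a_{1,i},\dots,a_{K,i}\}$ and

$$\rho_k=2D_k,\qquad w=\sum_kD_kv_k,\qquad b_i=\sigma_1e_{1,i},\qquad a_{k,i}=h_kD_kv_k-\sigma_{k+1}e_{k+1,i}. \tag{7}$$

For $k=K$ the last term of $a_{k,i}$ is omitted.

Each component pushes into block $k+1$ along its own direction. Averaging these $n$ orthogonal forces shrinks them by $\sqrt n$, which is why $h_{k+1}$ is of order $\sqrt{h_k/n}$. The push is invisible until a query correlates well with $v_k$. Because block $k$ has its own ball, this requires a constant fraction of its coordinates. With one common ball, about $nD_k^2$ coordinates would suffice, and these numbers sum to only $O(n)$.

### 3.3 A method for small gradients

Let $\mu=0$. Algorithm 2 accumulates proximal terms centered at successive approximate solutions, as in [3, 13]. Those works increase the total weight geometrically, which here would cost a logarithmic number of passes. We instead square the quantity $1+n\lambda_s$.

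> **Algorithm 2: squared proximal weights**
>
> 1. Set $\lambda_{-1}=0$, $\lambda_0=\epsilon/8$, $\eta_s=2+n\lambda_s$ and $\lambda_{s+1}=\eta_s\lambda_s$ for $s\ge0$. Set $S=\lceil\ell(n,\lambda_0)\rceil$, $H_{-1}=f$ and $c_0=0$.
> 2. For $s=0,\dots,S-1$:
>    - Let $H_s=H_{s-1}+\frac{\lambda_s-\lambda_{s-1}}2\|\cdot-c_s\|^2$.
>    - If $s=0$, repeat Algorithm 1 on $H_0$ from $(0,0,1)$ until $A\ge2\eta_0^2/\lambda_0$.
>    - If $s\ge1$, run $\lceil\log(6\eta_s^2)/\log(1+\sqrt{n\lambda_s})\rceil$ epochs on $H_s$ from $(c_s,c_s,1/\lambda_s)$.
>    - Let $c_{s+1}$ be the last $\tilde x$.
> 3. Output $c_S$.

The proximal terms add up to one quadratic with Hessian $\lambda_sI$, so the method stores $O(1)$ vectors.

## 4 Complexity Analysis

The problem class is given by three assumptions.

**A1** Each $f_i$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient.

**A2** $F$ has a minimizer of norm at most $R$.

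**A3** $n\ge2$ and $0\le\mu\le L$.

Let $N(\epsilon)$ be the least $T$ such that, in every dimension, some randomized algorithm with at most $T$ queries of the form (3) achieves $\mathbb E[F(\hat x)-F^*]\le\epsilon$ on the whole class. Define $N_\nabla(\epsilon)$ in the same way for the criterion $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

The first lemma reduces lower bounds to counting.

**Lemma 4.1.** *For every gate system and every $U$, the functions (4) satisfy A1 and A2 with $L=R=1$. Given $T$, if $d_0$ is large enough, every algorithm with $T$ queries satisfies*

$$F(\hat x)-F^*\ge\mathcal E(J_T)$$

*with probability at least $1/2$ over $U$ and its seed. If $\mu=0$, then also $\|\nabla F(x)\|\ge\min\{1,(F(x)-F^*)/3\}$ for all $x$.*

The second lemma is the source of the double logarithm.

**Lemma 4.2.** *Let $n\ge64$ and $h_1\le1/4$. If $K\ge2$, assume also that $h_K\ge\max\{\mu,1/n\}$. Then the cascade is a gate system, and it forces error $h_K/128$ against $K\lfloor n/64\rfloor-1$ queries.*

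The other terms of the lower bound come from the paired chains of [17]. We adapt them to the stronger oracle (3).

**Lemma 4.3.** *Let $n\ge2$ and $m=\lfloor n/2\rfloor$.*

*(a) If $K\ge2$ is an integer with $n\mu K^2\le1/4$, some gate system forces error $1/(256nK^2)$ against $\lfloor mK/4\rfloor$ queries.*

*(b) If $\mu>0$, then for every $T$ some gate system forces error $\frac\mu{16}(1+2\sqrt{n\mu})^{-4T/m}$ against $T$ queries.*

The last lemma is the estimate of [16] in the form we need. We include a proof for completeness.

**Lemma 4.4.** *If $x^*$ minimizes $H$, with value $H^*$, then Algorithm 1 satisfies*

$$\mathbb E\Big[A^+(H(\tilde x^+)-H^*)+\tfrac{1+\nu A^+}2\|z_{2n}-x^*\|^2\Big]\le A(H(\tilde x)-H^*)+\tfrac{1+\nu A}2\|z_0-x^*\|^2.$$

These lemmas give our main results.

**Theorem 4.5.** *Assume A1–A3 and $0<\epsilon\le10^{-4}LR^2$. Put $\lambda=\max\{\mu/L,\ \epsilon/(LR^2)\}$. Then*

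$$N(\epsilon)=\Theta\left(n+n\log\frac{\log(1+n)}{\log(1+n\lambda)}+\sqrt{\frac n\lambda}+\frac{n\log_+(\mu R^2/\epsilon)}{\log(1+\sqrt{n\mu/L})}\right),$$

*where the last term is zero if $\mu=0$. Gradient queries suffice for the upper bound.*

**Theorem 4.6.** *Assume A1–A3, $\mu=0$ and $0<\epsilon\le10^{-4}LR$. Then*

$$N_\nabla(\epsilon)=\Theta\big(\Phi(n,\epsilon/(LR))\big),$$

*and Algorithm 2 attains this bound.*

Here is the main step in outline. In the cascade, $100nh_k=(100nh_{k+1})^2$. Starting from $h_K$ of order $\max\{\lambda,1/n\}$, we can square about $\ell(n,\max\{\lambda,1/n\})$ times before $h_1$ reaches a constant. Each level costs $\Omega(n)$ queries by Lemma 4.2. The radii form a geometric sequence, so the minimizer stays in the unit ball however many levels are used.

For $\mu=0$ and large $n$, the two theorems give the following orders. Here $\lambda$ is $\epsilon/(LR^2)$ for function values and $\epsilon/(LR)$ for gradients.

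| Relative accuracy | Number of queries |
|---|---|
| $n^{-1/2}\le\lambda\le10^{-4}$ | $n$ |
| $\lambda=n^{-1+\delta}$, $\ 1/\log n\le\delta\le1/2$ | $n\log(1/\delta)$ |
| $\lambda\le1/n$ | $n\log\log n+\sqrt{n/\lambda}$ |

## 5 Conclusion

We determined the oracle complexity of smooth convex finite sums up to universal constants, for function values and for gradients. The bound $O(n+\sqrt{nLR^2/\epsilon})$ is not attainable for all $\epsilon$. Exact componentwise solves with arbitrary proximal terms improve on gradient queries by at most a constant factor in the worst case.

Our instances are high-dimensional, and they depend on gates that switch on and off. We do not know whether the double logarithm is needed for quadratic components accessed through gradients. The smallest dimension in which it appears is also open.

## Supplementary Materials

Throughout, $L=R=1$. We use two elementary bounds:

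$$\ell(n,\lambda/c)\le\ell(n,\lambda)+\log_2c\quad(c\ge1),\qquad \frac1{\log(1+z)}\le1+\frac1z\quad(z>0). \tag{8}$$

The first follows from concavity of $\log(1+\cdot)$. It implies that dividing $\lambda$ by a constant changes $\Phi$ by at most a constant factor.

### • Proof of Lemma 4.1

**Step 1: the minimizer and the error.** Each $C_i$ is closed and convex, contains $0$, and lies in the unit ball. Thus $f_i$ is convex, and its gradient $x-P_{C_i}x-Ub_i$ is $1$-Lipschitz.

Put $x^*=Uw$, which lies in $\mathcal B$ by (G1). The point $Up_i$ lies in $\mathcal B$ and satisfies every gate constraint of $C_i$ with equality. So $Ug_i=x^*-Up_i$ belongs to the normal cone of $C_i$ at $Up_i$, and $P_{C_i}x^*=Up_i$. Now (G3) gives $\nabla F(x^*)=0$, which proves A2.

For any $x$ we have $x-P_{C_i}x=(x-x^*)+Ug_i+(Up_i-P_{C_i}x)$. Hence

$$\begin{aligned}\tfrac12\|x-P_{C_i}x\|^2&\ge\langle Ug_i,x-P_{C_i}x\rangle-\tfrac12\|g_i\|^2\\&=\tfrac12\|g_i\|^2+\langle Ug_i,x-x^*\rangle+\langle Ug_i,Up_i-P_{C_i}x\rangle.\end{aligned}$$

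Average over $i$, add the remaining terms of $F$, and use (G3). This gives

$$F(x)-F^*\ge\frac\mu2\|x-x^*\|^2+\frac1n\sum_i\sum_{a\in\mathcal G_i}\big(\theta_i(a)-\langle Ua,P_{C_i}x\rangle\big). \tag{9}$$

Every summand is nonnegative.

If $\mu=0$, then $\nabla F(x)=x-x^*-\frac1n\sum_i(P_{C_i}x-P_{C_i}x^*)$, so $\|x-x^*\|\le\|\nabla F(x)\|+2$. Convexity gives $F(x)-F^*\le\|\nabla F(x)\|(\|\nabla F(x)\|+2)$. This proves the last claim of the lemma.

**Step 2: a simulated run.** For an $i$-closed set $J$, define $C_i^J$ and $f_i^J$ as in (4), keeping only the gates supported in $J$. They depend on $U$ only through the columns $u_j$ with $j\in J$.

Run the algorithm with query $t$ answered by $f_{i_t}^{J_t}$ in place of $f_{i_t}$. Let $y_t$ be the returned point and $\hat x$ the output. Consider the following $T+n+1$ pairs $(\pi,J)$ of a point and a coordinate set:

- the projection of $y_t$ onto $C_{i_t}^{J_t}$, paired with $J_t$, for $t\le T$;
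- the projection of $\hat x$ onto $C_i^{\mathrm{cl}_i(J_T)}$, paired with $\mathrm{cl}_i(J_T)$, for $i\le n$;
- the projection of $\hat x$ onto $\mathcal B$, paired with $J_T$.

Fix the seed and one such pair. The set $J$ is reached by exposing columns successively, with each new index determined by the columns already exposed. The point $\pi\in\mathcal B$ is determined by the exposed columns.

Conditionally on these columns, each unexposed $u_j$ is uniform on the unit sphere of their orthogonal complement in its own space $E_k$. This complement has dimension at least $d_0-|I|$. Therefore $\langle u_j,\pi\rangle$ has conditional second moment at most $1/(d_0-|I|)$.

Choose $\delta>0$ such that $\delta\|a\|_1\le\theta_i(a)/4$ for all gates and $\delta\le|w_j|/2$ whenever $w_j\ne0$. Take

$$d_0\ge|I|+2(T+n+1)|I|/\delta^2.$$

By Markov's inequality and a union bound, with probability at least $1/2$,

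$$|\langle u_j,\pi\rangle|\le\delta\quad\text{for all pairs }(\pi,J)\text{ and all }j\notin J. \tag{10}$$

**Step 3: the two runs agree.** Assume (10). If $a\in\mathcal G_i$ is shut at the set $J$ of a pair, then (5) and Cauchy–Schwarz in each block give

$$\langle Ua,\pi\rangle\le\sum_k\rho_k\|a_{J\cap I_k}\|+\delta\|a\|_1\le\tfrac34\theta_i(a). \tag{11}$$

Every gate omitted from $C_{i_t}^{J_t}$ is shut at $J_t$. So the projection of $y_t$ onto this set satisfies all omitted constraints strictly. By continuity of projection, the same holds for all points near $y_t$. Thus $f_{i_t}=f_{i_t}^{J_t}$ in a neighborhood of $y_t$.

It follows that $y_t$ is a local minimizer of $f_{i_t}+r_t$, where $r_t$ is the queried function. By strong convexity it is the unique minimizer. The values and gradients at $y_t$ agree as well. By induction on $t$, the true and simulated runs coincide.

In the same way, $P_{C_i}\hat x$ is the point paired with $\mathrm{cl}_i(J_T)$. By (11), each gate of $\mathcal G_i$ that is shut at this set contributes at least $\theta_i(a)/4$ to the double sum in (9). Finally, since $x^*\in\mathcal B$,

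$$\|\hat x-x^*\|^2\ge\|P_{\mathcal B}\hat x-x^*\|^2\ge\sum_{j\notin J_T}\big(\langle u_j,P_{\mathcal B}\hat x\rangle-w_j\big)^2\ge\tfrac14\|w_{I\setminus J_T}\|^2.$$

Substituting in (9) gives $F(\hat x)-F^*\ge\mathcal E(J_T)$. ∎

### • Proof of Lemma 4.2

**The three conditions.** We have $\sum_k\rho_k^2\le1/3$. Since $\frac1n\sum_ie_{k,i}=v_k/\sqrt n$, block $k$ of the left side of (G3) is

$$(h_kD_k-\sigma_k/\sqrt n+\mu D_k)v_k=0.$$

If $K\ge2$, the recursion gives $1/4\ge h_1\ge\dots\ge h_K\ge\max\{\mu,1/n\}$. For $k<K$ we therefore have $\sigma_{k+1}\le4\sqrt n\,h_{k+1}D_k$, and

$$\sigma_{k+1}^2\le0.16\,h_kD_k^2,\qquad \frac{\sigma_{k+1}D_{k+1}}{\sqrt n}\le8h_{k+1}D_k^2\le8nh_{k+1}^2D_k^2=0.08\,h_kD_k^2. \tag{12}$$

Block $k$ of $p_i$ equals $(1-h_k)D_kv_k$, plus $\sigma_ke_{k,i}$ if $k\ge2$. By (12), $\sigma_k\le D_k$ for $k\ge2$, so (G1) holds.

Moreover, $\langle v_k,p_i\rangle\ge\frac34D_k$, and $\langle e_{k+1,i},p_i\rangle\le D_{k+1}/\sqrt n+\sigma_{k+1}$ for $k<K$. With (12), this gives for every $k\le K$

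$$\theta_i(a_{k,i})\ge(0.75-0.08-0.16)\,h_kD_k^2\ge\tfrac12h_kD_k^2. \tag{13}$$

This proves (G2).

**Counting.** Put $M=\lfloor n/64\rfloor$. Say that $J$ has *type $(k,j)$* if $J\subset I_1\cup\dots\cup I_k$ and $|J\cap I_k|\le j$. At a set of type $(k,M)$, the left side of (5) for the gate $a_{k,i}$ is at most

$$2D_k\cdot h_kD_k\sqrt{M/n}\le\tfrac14h_kD_k^2.$$

So this gate is shut, by (13). The gates of higher levels are also shut, because their supports miss $J$.

Let $J$ have type $(k,j)$ with $j<M$, and put

$$J'=J\cup I_1\cup\dots\cup I_{k-1}\cup\{(k,i)\}.$$

This set has type $(k,j+1)$. It contains the supports of $b_i$ and of $a_{l,i}$ for $l<k$, and the other gates of component $i$ are shut at it. Thus $J'$ is $i$-closed, and $\mathrm{cl}_i(J)\subset J'$ has type $(k,j+1)$.

The empty set has type $(1,0)$, and type $(k,M)$ implies type $(k+1,0)$ for $k<K$. Hence any $KM$ closure operations produce a set of type $(K,M)$. For $T=KM-1$, it follows that $a_{K,i}$ is shut at $\mathrm{cl}_i(J_T)$ for every $i$. By (6) and (13),

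$$\mathcal E(J_T)\ge h_KD_K^2/8=h_K/128.\qquad∎$$

### • Proof of Lemma 4.3

Use a single block of radius $1$, with basis vectors $e_{j,k}$ for $j\le m$ and $k\le K$. Put $e_{j,K+1}=0$. Suppose that nonnegative numbers $w_1,\dots,w_{K+1}$ and positive numbers $\phi_0,\dots,\phi_K$ satisfy

$$m\sum_{k=1}^Kw_k^2\le1,\qquad \phi_{k-1}-\phi_k=n\mu w_k,\qquad w_k-w_{k+1}>2\phi_k\qquad(1\le k\le K). \tag{14}$$

Let $w=\sum_{j\le m}\sum_{k\le K}w_ke_{j,k}$. For $1\le k\le K$, give the gate $\phi_k(e_{j,k}-e_{j,k+1})$ to component $2j-1$ if $k$ is odd and to component $2j$ if $k$ is even. Set $b_{2j}=\phi_0e_{j,1}$, and set all other $b_i$ to zero.

The gates of one component have disjoint supports. So the threshold of gate $(j,k)$ is at least $\phi_k(w_k-w_{k+1}-2\phi_k)>0$, which is (G2). It follows that $\langle g_i,p_i\rangle\ge0$, and hence $\|p_i\|\le\|w\|\le1$, which is (G1). The middle relation in (14) is (G3).

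Let $t_j$ be the number of queries made to components $2j-1$ and $2j$. We claim that $J_T$ contains no coordinate $(j,k)$ with $k>t_j$. A prefix of chain $j$ of even length contains or misses the entire support of each gate of component $2j-1$. A prefix of odd length does the same for component $2j$, and it contains the support of $b_{2j}$. So one query lengthens a containing prefix by at most one and does not affect the other chains. This proves the claim. It also shows that gate $(j,k)$ is shut at every $\mathrm{cl}_i(J_T)$ when $k\ge t_j+2$.

**(a)** Let $\beta=(mK^3)^{-1/2}$, and put

$$w_k=(K+1-k)\beta,\qquad \phi_k=\frac\beta8+n\mu\sum_{l=k+1}^Kw_l.$$

For $k\ge1$ we have $\beta/8\le\phi_k\le\beta/8+n\mu K^2\beta/2\le\beta/4$. So (14) holds, and all thresholds are at least $\beta^2/16$.

If $T\le mK/4$, the number of shut gates in (6) is at least $\sum_j(K-1-t_j)\ge mK/4$. Therefore

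$$\mathcal E(J_T)\ge\frac1{4n}\cdot\frac{mK}4\cdot\frac{\beta^2}{16}=\frac1{256nK^2}.$$

**(b)** Let $q=(1+2\sqrt{n\mu})^{-2}$, and put

$$w_k=q^{k-1}\sqrt{(1-q^2)/m},\qquad \phi_k=\frac{n\mu\,w_{k+1}}{1-q}.$$

The first two relations in (14) are immediate. The third is equivalent to $(1-q)^2>2n\mu q$. This holds because $q^{-1/2}-q^{1/2}>2\sqrt{n\mu}$.

Choose $K$ with $q^{2K}\le\frac12q^{2T/m}$. Jensen's inequality gives

$$\|w_{I\setminus J_T}\|^2\ge\frac1m\sum_j(q^{2t_j}-q^{2K})\ge\tfrac12q^{2T/m}.$$

The first term of (6) now gives the claim. ∎

### • Proof of Lemma 4.4

Put $x_t=(A\tilde x+\alpha z_t)/A^+$, $\Delta_t=z_t-z_{t-1}$ and $V_t=\frac{B_t}2\|z_t-x^*\|^2$. Then $x_t-y_t=\alpha\Delta_t/A^+$. Smoothness and Young's inequality give

$$A^+f(x_t)\le A^+f(y_t)+\alpha\langle\xi_t,\Delta_t\rangle+\frac A2\|\xi_t-\nabla f(y_t)\|^2+\frac{\alpha^2}A\|\Delta_t\|^2.$$

The problem defining $z_t$ is $B_t$-strongly convex, so

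$$\alpha\big(\langle\xi_t,z_t-x^*\rangle+\psi(z_t)-\psi(x^*)\big)+nB_{t-1}\|\Delta_t\|^2\le2n(V_{t-1}-V_t).$$

We have $\alpha^2/A\le nB_{t-1}$ and $A^+\psi(x_t)\le A\psi(\tilde x)+\alpha\psi(z_t)$. Combining these inequalities,

$$A^+H(x_t)\le A^+f(y_t)+\alpha\langle\xi_t,x^*-z_{t-1}\rangle+\frac A2\|\xi_t-\nabla f(y_t)\|^2+A\psi(\tilde x)+\alpha\psi(x^*)+2n(V_{t-1}-V_t).$$

Conditionally on the past, $\xi_t$ has mean $\nabla f(y_t)$. Since every $f_i$ is convex and $1$-smooth, the conditional variance of $\xi_t$ is at most

$$\frac1n\sum_i\|\nabla f_i(y_t)-\nabla f_i(\tilde x)\|^2\le2\big(f(\tilde x)-f(y_t)-\langle\nabla f(y_t),\tilde x-y_t\rangle\big).$$

Now use $A(\tilde x-y_t)+\alpha(z_{t-1}-y_t)=0$ and $f(y_t)+\langle\nabla f(y_t),x^*-y_t\rangle\le f(x^*)$. We obtain

$$A^+\,\mathbb EH(x_t)\le AH(\tilde x)+\alpha H^*+2n\,\mathbb E(V_{t-1}-V_t).$$

Average over $t=1,\dots,2n$ and use convexity of $H$. Since $B_0=1+\nu A$ and $B_{2n}=1+\nu A^+$, the lemma follows. ∎

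### • Proof of Theorem 4.5

**Upper bound.** This part holds for all $0<\epsilon\le1$. Repeat Algorithm 1 on $F$ from $(0,0,1)$. The initial potential in Lemma 4.4 is at most $1+\mu\le2$. After $s$ epochs the expected error is therefore at most $2/A_s$, where

$$A_0=1,\qquad A_{s+1}=A_s+\sqrt{nA_s(1+\mu A_s)}.$$

Let $\bar\lambda=\max\{\mu,\epsilon/4\}\in[\lambda/4,\lambda]$. From $A_{s+1}\ge\sqrt{nA_s}$ we get $A_s\ge n^{1-2^{-s}}$. So after $\lceil\ell(n,\bar\lambda)\rceil$ epochs,

$$A_s\ge\frac n{1+n\bar\lambda}\ge\frac12\min\{n,1/\bar\lambda\}.$$

Whenever $A_s\ge n/2$, we have

$$\sqrt{A_{s+1}}-\sqrt{A_s}\ge\frac{\sqrt n}{1+\sqrt{1+\sqrt2}}\ge\frac{\sqrt n}3.$$

Thus at most $\lceil3/\sqrt{n\bar\lambda}\rceil$ further epochs give $A_s\ge1/(2\bar\lambda)$. If $\bar\lambda=\epsilon/4$, we are done.

Otherwise $\bar\lambda=\mu$. Since $A_{s+1}\ge(1+\sqrt{n\mu})A_s$, another $\lceil\log(4\mu/\epsilon)/\log(1+\sqrt{n\mu})\rceil$ epochs give $A_s\ge2/\epsilon$. Each epoch costs at most $5n$ queries, and (8) gives the stated bound.

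**Lower bound.** We prove it for all $\epsilon\le3\cdot10^{-4}$. Suppose a gate system forces error $\gamma>2\epsilon$ against $T$ queries. By Lemma 4.1 and averaging over $U$, every algorithm with $T$ queries has expected error greater than $\epsilon$ on some instance. Hence $N(\epsilon)>T$. We apply this three times.

*(i) The double logarithm.* Let $n\ge64$, and put

$$h=\min\{1/4,\ \max\{1/n,300\lambda\}\},\qquad K=1+\left\lfloor\log_2\frac{\log(25n)}{\log(100nh)}\right\rfloor\ge1.$$

Take the cascade with $h_K=h$. Then $100nh_1=(100nh)^{2^{K-1}}\le25n$, so $h_1\le1/4$. If $K\ge2$, then $h<1/4$, and hence $h\ge\max\{\mu,1/n\}$. In all cases $h/128>2\epsilon$. Lemma 4.2 gives

$$N(\epsilon)\ge K\lfloor n/64\rfloor\ge Kn/128.$$

Let $\lambda'=\max\{\lambda,1/n\}$. Then $100nh\le30000\,n\lambda'\le(1+n\lambda')^{16}$, so $K\ge\ell(n,\lambda')-4$. Together with $K\ge1$, this gives

$$N(\epsilon)=\Omega\big(n+n\,\ell(n,\lambda')\big). \tag{15}$$

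For $n<64$, (15) only requires $N(\epsilon)\ge1$. To see this, take all $f_i(x)=\frac12x^2\pm(1+\mu)x$ on $\mathbb R$, with one unknown common sign. Without a query, the error averaged over the two signs is at least $1/2$, and the averaged gradient norm is at least $1$.

*(ii) The square root.* Put $K=\lfloor(600n\lambda)^{-1/2}\rfloor$. If $K\ge2$, then $n\mu K^2\le1/4$ and $1/(256nK^2)>2\epsilon$. Lemma 4.3(a) gives $N(\epsilon)\ge mK/4=\Omega(\sqrt{n/\lambda})$. If $K<2$, then $\sqrt{n/\lambda}\le50n$, and the same bound follows from (15).

When $\lambda<1/n$, (8) gives

$$\ell(n,\lambda)\le\ell(n,\lambda')+\log_2\frac1{n\lambda}\le\ell(n,\lambda')+\frac2{\sqrt{n\lambda}}.$$

Combining (i) and (ii), we get $N(\epsilon)=\Omega(\Phi(n,\lambda))$.

*(iii) The linear rate.* Suppose $\mu>\epsilon$, so that $\lambda=\mu$. Lemma 4.3(b) with $T=N(\epsilon)$ implies $\epsilon\ge\frac\mu{32}(1+2\sqrt{n\mu})^{-4T/m}$. Since $\log(1+2z)\le2\log(1+z)$,

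$$\frac{m\log(\mu/\epsilon)}{\log(1+\sqrt{n\mu})}\le8N(\epsilon)+\frac{m\log32}{\log(1+\sqrt{n\mu})}.$$

By (8), the last term is $O(n+\sqrt{n/\mu})$. This is $O(N(\epsilon))$ by (i) and (ii). Since $m\ge n/3$, the proof is complete. ∎

### • Proof of Theorem 4.6

**Lower bound.** Use parts (i) and (ii) of the preceding proof with $\mu=0$ and accuracy $3\epsilon$. Each gate system used there forces an error $\gamma$ with $6\epsilon<\gamma\le1$. By Lemma 4.1, $\|\nabla F(\hat x)\|\ge\gamma/3$ with probability at least $1/2$, so its expectation exceeds $\epsilon$. The two-sign example for $n<64$ also applies to gradients. Hence

$$N_\nabla(\epsilon)=\Omega(\Phi(n,3\epsilon))=\Omega(\Phi(n,\epsilon)).$$

**Accuracy of the stages.** In Algorithm 2, $1+n\lambda_s=(1+n\lambda_0)^{2^s}$, so $\lambda_S\ge1$. For the analysis, define $H_S$ by the same formula as the earlier $H_s$. Let $x_s$ minimize $H_s$, and let $x_{-1}$ be a minimizer of $f$ of norm at most $1$. Put $\delta_s=\|c_s-x_{s-1}\|$, so that $\delta_0\le1$.

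The point $x_s$ is the image of $c_s$ under a proximal map of $H_{s-1}$, and this map fixes $x_{s-1}$. Firm nonexpansiveness gives

$$\|x_s-x_{s-1}\|^2+\|x_s-c_s\|^2\le\delta_s^2. \tag{16}$$

We claim that for $0\le s<S$,

$$\mathbb E[H_s(c_{s+1})-H_s(x_s)]\le\tau_s:=4^{-s}\lambda_0^2\lambda_s/\lambda_{s+1}^2. \tag{17}$$

For $s=0$, (16) gives $\|x_0\|\le1$. As in the preceding proof, the expected error is then at most $2/A\le\lambda_0/\eta_0^2=\tau_0$.

Let $s\ge1$. We have $H_s(c_s)=H_{s-1}(c_s)$ and $H_s\ge H_{s-1}$. So the initial gap $\Gamma=H_s(c_s)-H_s(x_s)$ has expectation at most $\tau_{s-1}$. By strong convexity, the initial potential in Lemma 4.4 is at most $3\Gamma/\lambda_s$. Each epoch multiplies $A$ by at least $1+\sqrt{n\lambda_s}$, so the stage ends with $A\ge6\eta_s^2/\lambda_s$. Its expected error is therefore at most $\tau_{s-1}/(2\eta_s^2)$. Since $\tau_{s-1}/\tau_s=4\eta_s^2/\eta_{s-1}\le2\eta_s^2$, this proves (17).

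**The output gradient.** Strong convexity and (17) give

$$\lambda_{s+1}\,\mathbb E\delta_{s+1}\le\lambda_{s+1}\sqrt{2\tau_s/\lambda_s}=\sqrt2\,2^{-s}\lambda_0.$$

By (16), $\|x_S-c_j\|\le\sum_{s=j}^S\delta_s$. The optimality condition for $x_S$ then gives

$$\|\nabla f(x_S)\|\le\sum_{j=0}^S(\lambda_j-\lambda_{j-1})\|x_S-c_j\|\le\sum_{s=0}^S\lambda_s\delta_s.$$

Also $\|\nabla f(c_S)-\nabla f(x_S)\|\le\delta_S\le\lambda_S\delta_S$. Therefore

$$\mathbb E\|\nabla f(c_S)\|\le2\sum_{s=0}^S\lambda_s\,\mathbb E\delta_s\le2(1+2\sqrt2)\lambda_0\le8\lambda_0=\epsilon.$$

**Cost.** Since $\eta_s\le2(1+\sqrt{n\lambda_s})^2$, (8) gives

$$\frac{\log(6\eta_s^2)}{\log(1+\sqrt{n\lambda_s})}=O\Big(1+\frac1{\sqrt{n\lambda_s}}\Big).$$

By this estimate and the upper bound of Theorem 4.5, applied with $\mu=\lambda_0$ and accuracy $\tau_0$, stage $0$ costs $O(\Phi(n,\lambda_0))$ queries. Each stage $s\ge1$ costs $O(n+\sqrt{n/\lambda_s})$. Because $\lambda_s\ge2^s\lambda_0$, the total is

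$$O\big(\Phi(n,\lambda_0)+nS+\sqrt{n/\lambda_0}\big)=O(\Phi(n,\epsilon)).\qquad∎$$
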